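# Discrete Sequential Barycenter Mixtures of Random Depth: A Sharp Threshold and Generic Inconsistency for the Mean under Polynomial Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete sequential barycenter array (SBA) priors make the mean of a mixture an explicit parameter, and with a random depth they have full Wasserstein support. We show that this support property cannot be strengthened to consistency for the mean. We study normal location mixtures in which the mean has a light-tailed prior and the other barycenters are drawn from a base density of order $|x|^{-\alpha-1}$, with $\alpha>1$. For known variance and every fully supported prior on the depth, the posterior of the mean is consistent at almost every $k$-component mixture if $2\le k<2\alpha+2$. The bound is sharp: if $k=2^n-1>2\alpha+2$, consistency fails almost everywhere on an open set of such mixtures. For a residual set of mixing distributions on $[-1,1]$, the posterior of the mean concentrates along subsequences near every point of $[-1,1]$, although the density is estimated consistently. This wandering persists with an unknown common variance if the depth has all exponential moments. The same results hold for an intercept identified by zero-mean SBA errors.

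*Keywords:* Posterior consistency; Mean constraints; Overfitted mixtures; Baire category; Sequential barycenter arrays.

## 1 Introduction

In many applications of mixture models, the quantity of interest is the mean. This has motivated nonparametric priors under which the mean is fixed or has a chosen distribution (Kessler, Hoff and Dunson, 2015; Gaffi, Lijoi and Prünster, 2025). Jara and Sing-Long (2025) obtained such priors by truncating the random barycenter arrays of Hill and Monticino (1998). Their Theorem 4 gives full support in every Wasserstein space when the depth has full support on $\mathbb N$ and the base measures are absolutely continuous, fully supported and integrable. They motivate large support by its role in posterior consistency. The mean is Wasserstein continuous, so one may hope that these conditions suffice to learn it.

Full support is known not to guarantee consistency in general (see Linero, 2026, for a recent example). Freedman (1965) showed that posteriors wander for generic pairs of a prior and a true distribution on the integers. Diaconis and Freedman (1986) and Doss (1985) found inconsistent estimates of location under Dirichlet priors constrained to be symmetric or to have median zero. Those Dirichlet priors lack the Kullback–Leibler (KL) property of Schwartz (1965), which restores consistency in the symmetric location problem (Ghosal, Ghosh and Ramamoorthi, 1999). For moments, the closest work is that of Chae, De Blasi and Walker (2021). They prove consistency under KL support and a posterior moment bound, and they give a counterexample whose prior changes with the sample size.

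We show that a single SBA prior, for instance one with a Student $t$ base measure, fails for the mean at generic bounded mixing distributions. All of these lie in its KL support. A Dirichlet process with the same base measure succeeds at every one of them.

The reason is specific to barycenter arrays. All leaves of a discrete SBA lie at the same level. If the array of the true mixing distribution isolates an atom early, the subtree below that atom must collapse. With $d$ observations, each collapse costs a factor of about $d^{-1/2}$ in prior mass. The model can instead place mass of order $1/d$ at distance of order $d$, at a cost of about $d^{-\alpha}$. The sample does not detect this mass, but it moves the mean and all the cuts along one outer branch. If the new cuts isolate all atoms at the same level, one factor $d^{-\alpha}$ replaces many factors $d^{-1/2}$. This competition resembles the one between merging and emptying components found by Rousseau and Mengersen (2011). Here its outcome changes the estimate of the mean.

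We make three contributions. First, for known variance, we find the critical tail index for this competition and locate the posterior of the mean on both sides of it. Second, we prove that the posterior generically visits every possible value. Neither result restricts the tail of the depth prior. Third, we extend the inconsistency results, without the sharp constant, to an unknown common variance when the depth has all exponential moments.

Section 2 describes the model and introduces tilted arrays. Section 3 states the main results, Section 4 gives an example, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The Model and Tilted Arrays

### 2.1 Discrete SBA mixtures of random depth

We index arrays by binary words $v$, whose length $|v|$ is called the level. Let $I_\emptyset=\mathbb R$. A node $x_v$ in the interior of the cell $I_v$ cuts it into $I_{v0}=I_v\cap(-\infty,x_v]$ and $I_{v1}=I_v\cap(x_v,\infty)$. Put $a_v=x_v-x_{v0}$ and $b_v=x_{v1}-x_v$, and define
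$$m_\emptyset=1,\qquad m_{v0}=\frac{m_vb_v}{a_v+b_v},\qquad m_{v1}=\frac{m_va_v}{a_v+b_v}. \tag{1}$$
The discrete SBA measure of depth $n$ is $G=\sum_{|v|=n}m_v\delta_{x_v}$. Write $\mu_G(I)$ for the $G$-barycenter of $I$, and $\mu_G$ for the mean. Then $G(I_v)=m_v$ and $\mu_G(I_v)=x_v$ for $|v|\le n$. In particular, the root $\mu=x_\emptyset$ is the mean.

Throughout, $\kappa\in\{0,1\}$ is fixed and the prior $\Pi$ satisfies the following conditions.

* **(A1)** The depth $n$ is independent of the nodes and takes every value $n\ge1$ with positive probability.
* **(A2)** The root $\mu$ has a positive density, and $E\,e^{c|\mu|}<\infty$ for some $c>0$.
* **(A3)** Given the earlier levels, the nodes $x_v$ are drawn independently from $H_\mu=H(\cdot-\kappa\mu)$ restricted to $I_v$. The density of $H$ lies between two positive multiples of $(1+|x|)^{-\alpha-1}$, where $\alpha>1$.

For $\kappa=0$, this prior satisfies the hypotheses of Theorem 4 of Jara and Sing-Long (2025). For $\kappa=1$, the parameter $\mu$ is an intercept, and the mixing distribution of the errors is a discrete SBA with root fixed at zero. This is the constraint used in their linear model.

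Given $(G,\phi)$, the observations $y_1,\dots,y_d$ are independent with distribution $F_{G,\phi}=G*\mathcal N(0,\phi)$ and density $f_{G,\phi}$. The true parameters are $(G_0,\phi_0)$, and $\mu_0=\mu_{G_0}$. The variance is *known* if $\phi=\phi_0$ under the prior. Otherwise $\phi$ is independent of the depth and the nodes, with a positive density on $(0,\infty)$.

The mean is *consistent* if $\Pi(|\mu-\mu_0|>\delta\mid y_{1:d})\to0$ almost surely for every $\delta>0$. We write $\mathcal P_p(\Theta)$ for the probability measures on $\Theta$ with finite $p$th moment, equipped with the Wasserstein distance $W_p$.

The following proposition, proved in Appendix B.1, shows that the density itself causes no difficulty.

**Proposition 1.** *Let $G_0\in\mathcal P_2(\mathbb R)$. Then $f_{G_0,\phi_0}$ is in the KL support of $\Pi$. If the variance is known or has an inverse gamma prior, the posterior is Hellinger consistent.*

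### 2.2 Tilted arrays

For $k\ge2$, let $\mathcal F_k$ be the set of probability measures $\sum_{i=1}^kw_i\delta_{\theta_i}$ with $\theta_1<\dots<\theta_k$ and all $w_i>0$. We regard it as an open subset of $\mathbb R^{2k-1}$, and "almost every" refers to Lebesgue measure. The next definition describes the effect of a vanishing, remote mass with first moment $h$.

**Definition 1.** Let $G\in\mathcal F_k$ and $h\in\mathbb R$. A cell is *tilted* if $h>0$ and it is unbounded above, or if $h<0$ and it is unbounded below. The *$h$-array* of $G$ is built from the cell $\mathbb R$ as follows.

* (i) A cell $I$ with $G(I)>0$ has node $\mu_G(I)+h/G(I)$ if it is tilted, and node $\mu_G(I)$ otherwise.
* (ii) A cell is terminal if it contains no atom, or if it contains exactly one atom and is not tilted.
* (iii) Every other cell is cut at its node.

The array is *strict* if no cut falls on an atom. The *level* of an atom is the level of its terminal cell.

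The construction stops, because successive tilted cuts advance by at least $|h|$ and every other cut separates atoms. If $h\neq0$, exactly one terminal cell is empty. The $0$-array is the usual SBA, stopped when the atoms are isolated. It is strict outside finitely many algebraic hypersurfaces, and hence almost everywhere.

**Definition 2.** An atom of $G$ is *early* if its level in the $0$-array is less than the maximal level. The number of early atoms is $\Delta(G)$. A number $h\ne0$ *balances* $G$ if the $h$-array is strict and all atoms have the same level in it. Let $\mathcal S_k$ be the open set of pairs $(G,h)$ such that $h$ balances $G$, and put
$$S(G)=\{h:(G,h)\in\overline{\mathcal S_k}\}.$$

The next lemma, proved in Appendix B.2, locates the balancing tilts.

**Lemma 1.** *Suppose that $G\in\mathcal F_k$ has a strict $0$-array, that $\Delta(G)\ge2$, and that some $h$ balances $G$. Then $k=2^n-2^{n-s}$ for a unique pair $n\ge s\ge2$. The set $S(G)$ is compact and does not contain $0$. With $q=2^{n-1}$, every $h\in S(G)$ satisfies*
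$$\mu_G+h\in[\theta_q,\theta_{q+1}]\ \text{ if }h>0,\qquad \mu_G+h\in[\theta_{k-q},\theta_{k-q+1}]\ \text{ if }h<0.$$

## 3 The Posterior Distribution of the Mean

### 3.1 Finite mixtures

Our first theorem compares the number of early atoms with the tail index. It is proved in Appendix C.1.

**Theorem 1.** *Assume (A1)–(A3) and a known variance. For every $k\ge2$ and almost every $G_0\in\mathcal F_k$, the following hold.*

* *(i) If $\Delta(G_0)<2\alpha$, the mean is consistent.*
* *(ii) If $\Delta(G_0)>2\alpha$ and some $h$ balances $G_0$, then for every $\delta>0$,*
$$\Pi\big(\operatorname{dist}(\mu-\mu_0,S(G_0))>\delta\mid y_{1:d}\big)\to0\quad\text{almost surely.} \tag{2}$$
*In particular, the posterior probability of a fixed neighborhood of $\mu_0$ tends to zero.*

By Lemma 1, the posterior in case (ii) is confined to two gaps between components. These gaps are determined by counting the components, whatever their weights.

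The theorem yields a sharp bound on the number of components, proved in Appendix C.2.

**Corollary 1.** *Assume (A1)–(A3) and a known variance. If $2\le k<2\alpha+2$, the mean is consistent almost everywhere on $\mathcal F_k$. If $k=2^n-1>2\alpha+2$, it is inconsistent almost everywhere on a nonempty open subset of $\mathcal F_k$.*

Thus the critical tail indices for $7$, $15$ and $31$ components are $5/2$, $13/2$ and $29/2$. No polynomial tail is light enough for all $k$. If $H$ is instead normal, the proof of Theorem 1(i) gives consistency almost everywhere on every $\mathcal F_k$.

### 3.2 Generic mixing distributions

The failure is not confined to finite mixtures. The following theorem is proved in Appendix C.3.

**Theorem 2.** *Assume (A1)–(A3) and a known variance. Let $\Theta$ be a nondegenerate closed interval, possibly unbounded, and let $1\le p<\infty$. For every $G_0$ in a dense $G_\delta$ subset of $\mathcal P_p(\Theta)$, almost surely,*
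$$\limsup_{d\to\infty}\Pi(\mu\in A\mid y_{1:d})=1\quad\text{for every nonempty open interval }A\subset\Theta. \tag{3}$$

Every point of $\Theta$ is therefore a limit point of the posterior median of $\mu$, while the sample mean converges to $\mu_0$. If $\Theta$ is bounded or $p\ge2$, Proposition 1 applies to all these distributions. The next proposition, proved in Appendix C.4, shows that the tails of $H$ alone do not explain the failure.

**Proposition 2.** *Let the variance be known, and replace the SBA prior by a Dirichlet process centered at the distribution $H$ of (A3). Then the mean is consistent at every $G_0\in\mathcal P_2(\mathbb R)$.*

### 3.3 Unknown variance

When $\phi$ is unknown, a deep array can imitate one true component by many narrower ones. For the mixtures of interest, the prior probability of doing this accurately is too small to change the outcome. The proof is in Appendix C.5.

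**Theorem 3.** *Assume (A1)–(A3), an unknown variance, and $E\,C^n<\infty$ for every $C>0$, as for a shifted Poisson depth.*

* *(i) There is an absolute constant $C_0$ such that (2) holds for almost every $(G_0,\phi_0)\in\mathcal F_k\times(0,\infty)$ for which $\Delta(G_0)>C_0\alpha$ and some $h$ balances $G_0$.*
* *(ii) For $\Theta$ and $p$ as in Theorem 2, (3) holds almost surely for every pair in a dense $G_\delta$ subset of $\mathcal P_p(\Theta)\times(0,\infty)$.*

## 4 Illustration

Let the variance be known, and let $G_*$ be uniform on
$$\{-13,\,-10,\,-2,\,2,\,3,\,5,\,15\}.$$
Its mean is zero. In the $0$-array, the atoms have levels $3,3,2,4,4,3,2$, so $\Delta(G_*)=5$.

Now take $2<h<3$. The root $h$ separates $\{-13,-10,-2,2\}$ from $\{3,5,15\}$. The left cell is cut into two pairs at $-23/4$. The right cell is cut at $(23+7h)/3\in(5,15)$, and the tilted cell containing $15$ is cut once more. All seven atoms have level 3, so $h$ balances $G_*$.

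A negative element of $S(G_*)$ would require the barycenter of $\{2,3,5,15\}$ to lie in $[3,5]$. That barycenter is $25/4$. Hence $S(G_*)=[2,3]$.

Consider almost any $G_0$ close to $G_*$. If $H$ is a Student distribution with three degrees of freedom, the posterior of the mean concentrates at $\mu_0\approx0$. With two degrees of freedom, it concentrates in a small neighborhood of $[2,3]$. Both statements hold for every depth prior satisfying (A1).

## 5 Concluding Remarks

The conditions that give discrete SBA priors full support do not ensure that they learn the mean. With known variance and a base measure as in (A3), no fully supported prior on the depth repairs this. Neither does a normal prior on the mean.

Several cases remain open. Theorem 1 does not cover $\Delta(G_0)=2\alpha$, or mixtures with $\Delta(G_0)>2\alpha$ and no balancing tilt. We have not treated component-specific variances. The illustrations of Jara and Sing-Long (2025) use normal base measures, to which our inconsistency results do not apply.

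# Appendix

## A Preliminaries

Generate the whole infinite array, of which $G$ uses the levels up to $n$. The variables
$$U_v=H_\mu(I_{v0})/H_\mu(I_v),\qquad v\neq\emptyset,$$
are independent, uniform on $(0,1)$, and independent of $(n,\mu,\phi)$. We write $1^j$ for the word of $j$ ones.

Fix an open ball $\mathcal U$ whose closure is a compact subset of $\mathcal F_k$ on which the $0$-array is strict. The tree $\mathcal T$ of this array, its terminal words $v_1,\dots,v_k$, and $\Delta$ are constant on $\mathcal U$. Fix also a compact interval $\mathcal V\subset(0,\infty)$ of true variances, reduced to a point when the variance is known. By countable covering, it suffices to prove the almost-everywhere statements on small sets $\mathcal U\times\mathcal V$.

All estimates hold for large $d$, uniformly over $\mathcal U\times\mathcal V$ and over the prior draws under consideration. Constants $c,C>0$ may change between occurrences and do not depend on $d$ or the random depth. Put $T=(\log d)^2$, and write $A\preceq B$ for $A\le T^CB$.

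Let $K_d(G_0,\phi_0)$ be the set of prior draws such that
$$|\mu|\le T,\qquad G(|\theta|>T)\le T/d, \tag{A.1}$$
and $\|F_{G,\phi}-F_{G_0,\phi_0}\|_\infty\le2\sqrt{T/d}$, where the norm is that of distribution functions.

For a probability measure $\nu$ on $\mathcal U\times\mathcal V$, let $\mathbb P_\nu$ be the joint law of a truth drawn from $\nu$ and its observations. Let $L_d$ and $L_d^\nu$ be the marginal densities of $y_{1:d}$ under $\Pi$ and $\nu$. We say that $\nu$ has *cost at most $\lambda$* if, for every $\gamma>0$,
$$L_d\ge d^{-\lambda-\gamma}L_d^\nu\quad\text{eventually, }\mathbb P_\nu\text{-almost surely.}$$
Comparisons with a localized marginal density go back to Barron (1988) and Kleijn (2021). We need an almost sure version.

**Lemma 2.** *Suppose that $\nu$ has cost at most $\lambda$, and that $\Pi(E_d)\le d^{-\lambda-c}$ for some $c>0$ and all large $d$. Let $D$ be the largest power of two not exceeding $d$. Then, $\mathbb P_\nu$-almost surely,*
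$$\Pi\big(K_D(G_0,\phi_0)\setminus E_D\mid y_{1:d}\big)\to1.$$

*Proof.* In this proof $T=(\log D)^2$, and $\mathbb F_D$ is the empirical distribution function of $y_{1:D}$. Let $\chi_D$ indicate that at least one of the following occurs:

* the draw belongs to $E_D$, or $|\mu|>T$;
* $\|\mathbb F_D-F_{G,\phi}\|_\infty>\sqrt{T/D}$;
* $G(|\theta|>T)>T/D$, but $\max_{i\le D}|y_i|\le T$.

Under the Bayesian joint law, the second event has probability at most $2e^{-2T}$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). The third has probability at most $(1-T/(2D))^D\le e^{-T/2}$. Using (A2), we see that
$$X_d=\frac1{L_d^\nu}\int\chi_D\prod_{i\le d}f_{G,\phi}(y_i)\,d\Pi,\qquad D\le d<2D,$$
is a nonnegative $\mathbb P_\nu$-martingale with mean at most $2D^{-\lambda-c}$.

The maximal inequality and the Borel–Cantelli lemma give $\max_{D\le d<2D}X_d\le D^{-\lambda-c/2}$ eventually. Hence the posterior expectation of $\chi_D$, which is $X_dL_d^\nu/L_d$, tends to zero. Finally, almost surely for large $D$, we have $\|\mathbb F_D-F_{G_0,\phi_0}\|_\infty\le\sqrt{T/D}$ and $\max_{i\le D}|y_i|\le T$. Then $\chi_D=0$ implies membership in $K_D\setminus E_D$. $\square$

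For $t\in\mathbb R$, let $\mathcal A_t=\exp(t\partial^2/2)$ act on polynomials. If $t\ge0$, then $\mathcal A_tQ(\theta)=E\,Q(\theta+\sqrt tZ)$, where $Z$ is standard normal.

**Lemma 3.** *On $K_d(G_0,\phi_0)$ the variance $\phi$ is bounded above. For every polynomial $Q$ of fixed degree $r$ with bounded coefficients,*
$$\Big|\int_{[-T,T]}Q\,dG-\int\mathcal A_{\phi_0-\phi}Q\,dG_0\Big|\le CT^r\sqrt{T/d}. \tag{A.2}$$

*Proof.* We have $f_{G,\phi}\le(2\pi\phi)^{-1/2}$, while $F_{G,\phi}$ gives mass at least $1/2$ to a fixed bounded interval. This bounds $\phi$.

Put $P=\mathcal A_{-\phi}Q$. By integration by parts, the integrals of $P$ over $[-2T,2T]$ under $F_{G,\phi}$ and $F_{G_0,\phi_0}$ differ by at most $CT^r\sqrt{T/d}$. By (A.1) and the normal tail bound, these integrals equal the two terms in (A.2), up to $O(T^{r+1}/d)$. $\square$

Fix $\beta\in(0,1/2]$. Let $B_d(G_0)$ be the set of draws satisfying (A.1) and
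$$\max_{0\le r\le2k}\Big|\int_{[-T,T]}\theta^r\,dG-\int\theta^r\,dG_0\Big|\le T^{2k+1}d^{-\beta}.$$
For known variance, Lemma 3 gives $K_d\subset B_d$ with $\beta=1/2$.

On $B_d(G_0)$, integrating $\prod_i(\theta-\theta_i)^2$ yields
$$\int_{[-T,T]}\min_i(\theta-\theta_i)^2\,dG\preceq d^{-\beta}. \tag{A.3}$$
Let $Z_i=[\theta_i-d^{-\beta/3},\theta_i+d^{-\beta/3}]$. Markov's inequality, followed by integration of the Lagrange polynomials at $\theta_1,\dots,\theta_k$, gives
$$G\Big(\mathbb R\setminus\bigcup_iZ_i\Big)\preceq d^{-\beta/3},\qquad G(Z_i)=w_i+o(1). \tag{A.4}$$
Define the remote moments $M_+=\int_{\theta>T}\theta\,dG$ and $M_-=\int_{\theta<-T}|\theta|\,dG$. Then
$$\mu=\mu_0+M_+-M_-+o(1). \tag{A.5}$$

## B Proofs for the Results of Section 2

### B.1 Proof of Proposition 1

For $\kappa=0$, the prior charges every $W_2$-neighborhood of $G_0$ (Jara and Sing-Long, 2025, Theorem 4). The same holds for $\kappa=1$, since the two laws of the array are equivalent at each depth. Joint convexity of the divergence, applied to an optimal coupling, gives
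$$\mathrm{KL}(f_{G_0,\phi_0},f_{G,\phi})\le\frac{W_2^2(G_0,G)}{2\phi}+\frac12\Big(\frac{\phi_0}{\phi}-1-\log\frac{\phi_0}{\phi}\Big).$$
This proves KL support, and weak consistency follows from Schwartz (1965).

For fixed $\phi$, weak convergence of $F_{G,\phi}$ implies that of $G$, and then $L^1$ convergence of the densities by Scheffé's lemma. For an inverse gamma variance, Theorem 1 of Bariletto and Walker (2026) states that a normal location mixture, with any prior on $G$, is Hellinger consistent at each density in its KL support having a finite logarithmic moment. $\square$

### B.2 Proof of Lemma 1

Take any $(G',h')\in\mathcal S_k$, with atoms at level $n$ and empty cell at level $s$. The sibling of the empty cell contains an atom, so $s\le n$. Counting leaves gives $k=2^{n-s}(2^s-1)$. Hence $k$ determines $n$ and $s$.

If $s=1$, the $h$-array of $G$ would contain its $0$-array as a subtree, and $\Delta(G)$ would be zero. Thus $s\ge2$. For $h'>0$, exactly $q$ atoms lie to the left of the root $\mu_{G'}+h'$. For $h'<0$, exactly $q$ lie to its right. Taking limits gives the two inclusions and the compactness.

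Suppose that $(G',h')$ is close to $(G,0)$ and $h'\neq0$. By strictness, the atoms keep their levels, except that one extreme atom moves down one level. Balance would force $\Delta(G)=1$. Therefore $0\notin S(G)$. $\square$

## C Proofs for the Results of Section 3

### C.1 Proof of Theorem 1

We need four auxiliary lemmas. The first bounds the marginal likelihood from below.

**Lemma 4.** *There is a probability measure $\nu$ with the same null sets as Lebesgue measure on $\mathcal U\times\mathcal V$ (on $\mathcal U$ for known variance) whose cost is*

* *(i) at most $\Delta/2$, if the variance is known;*
* *(ii) at most $\alpha$, if $\overline{\mathcal U}\times\overline{\mathcal I}\subset\mathcal S_k$ for some nonempty bounded open interval $\mathcal I$.*

*Proof.* (i) The map from $G_0$ to the $2k-1$ nodes of its $0$-array is a diffeomorphism of $\mathcal U$ onto an open set. Its inverse is given by (1). Condition the prior on $n=\max_i|v_i|$ and on $(x_v)_{v\in\mathcal T}$ lying in this open set. Let $\nu$ be the resulting law of $G_0$. It has the required null sets, because the nodes have a positive joint density.

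Under this conditioning, $G=\sum_iw_iG_i$, where $G_i=G(\cdot\mid I_{v_i})$ has mean $\theta_i$. If $\theta_i$ is not early, then $G_i=\delta_{\theta_i}$. For each early atom, require that $a_{v_i}\le d^{-1/2}$ and that $G_i$ be supported in $[\theta_i-1,\theta_i+1]$. The support condition holds if every step along the two outer branches below $v_i$ has length at most $1/n$. Given $G_0$, these requirements therefore have joint probability at least $cd^{-\Delta/2}$. They imply
$$\operatorname{Var}(G_i)\le\int|\theta-\theta_i|\,dG_i=\frac{2a_{v_i}b_{v_i}}{a_{v_i}+b_{v_i}}\le2d^{-1/2}.$$

Write $f=f_{G,\phi_0}$ and $f_0=f_{G_0,\phi_0}$. Jensen's inequality gives $f\ge f_0/2$. A second-order Taylor expansion gives $|f-f_0|\le Cd^{-1/2}e^{C|y|}f_0$. For $r\ge1$ and $t\ge1/2$, we have $t^{-r}\le1-r(t-1)+C_r(t-1)^2$. Consequently,
$$\int f_0^{r+1}f^{-r}\le1+C_r/d.$$

Let $\tilde L_d$ be the marginal density obtained by drawing $G_0$ from $\nu$, and then $G$ conditionally on the requirements. Then $L_d\ge cd^{-\Delta/2}\tilde L_d$. The function $(x,z)\mapsto x^{r+1}z^{-r}$ is jointly convex, so
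$$E_\nu(L_d^\nu/\tilde L_d)^r\le(1+C_r/d)^d\le e^{C_r}.$$
Since $r$ is arbitrary, Markov's inequality and the Borel–Cantelli lemma prove (i).

(ii) By reflection, assume $\mathcal I\subset(0,\infty)$. Let $n_0$ be the common level of the atoms. Let $1^s$ be the empty cell and $u=1^{s-1}$ its parent. The nonempty cells have $2k$ nodes.

Given any properly nested values of these nodes, apply (1), except at $u$, where all the mass is passed to $u0$. This defines a measure $G'\in\mathcal F_k$. Put
$$h=m_u(x_u-x_{u0})>0. \tag{C.1}$$
For $v=1^j$ with $j<s$, we have $m_vx_v=\int_{I_v}\theta\,dG'+h$. Every other node is the $G'$-barycenter of its cell. Thus the nodes form the $h$-array of $G'$, and $h$ balances $G'$.

This construction is a smooth inverse to the map from $(G_0,h)$ to the nodes. Condition the prior on $n=n_0$, $(G',h)\in\mathcal U\times\mathcal I$ and $\phi\in\mathcal V$. Let $\nu$ be the law of $(G',\phi)$, which again has the required null sets.

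Given these variables, $x_{1^s}\ge d$ has probability at least $cd^{-\alpha}$. On that event, (1) gives $G\ge(1-C/d)G'$. Hence $L_d\ge cd^{-\alpha}L_d^\nu$ for every sample. $\square$

We next bound the probability of a remote moment.

**Lemma 5.** *For each $\eta>0$ there is an integer $J$ with the following property. If $G\in B_d(G_0)$ and $M_+\ge\eta$, then*
$$\prod_{j=1}^{\min(J,n)}(1-U_{1^j})\le T^{3\alpha}d^{-\alpha}. \tag{C.2}$$
*The event $A_d=\{\prod_{j=1}^J(1-U_{1^j})\le T^{3\alpha}d^{-\alpha}\}$ satisfies $\Pi(A_d)\preceq d^{-\alpha}$.*

*Proof.* Put $R=\eta d/(2T)$ and $z_j=x_{1^j}$. For $z\le R$, (A.1) gives
$$\int(\theta-z)_+\,dG\ge M_+-RT/d\ge\eta/2.$$
In particular, the largest atom $z_n$ exceeds $R$. As long as $z_j<R$, we therefore have $j<n$ and
$$z_{j+1}-z_j=\frac{\int(\theta-z_j)_+\,dG}{G(z_j,\infty)}\ge\frac{\eta}{2G(z_j,\infty)}.$$

Also $z_1\ge\mu_G([-T,\infty))\ge\theta_1-1$. Hence the sequence passes $\theta_k+1$ after a bounded number of steps. By (A.4), it exceeds $T$ after at most one further step. By (A.1), it reaches $R$ after at most one more. Thus $z_j\ge R$ for some $j\le\min(J,n)$, with $J$ fixed. For this $j$,
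$$\prod_{i=1}^j(1-U_{1^i})=\frac{H_\mu(z_j,\infty)}{H_\mu(\mu,\infty)}\le\frac{H_\mu(R,\infty)}{H_\mu(\mu,\infty)}\le CT^{2\alpha}d^{-\alpha}. \tag{C.3}$$
Finally, a product of $J$ independent uniforms is at most $t<1/2$ with probability at most $Ct(\log(1/t))^{J-1}$. $\square$

The next lemma shows that, outside a smaller event, a remote moment must balance the array.

**Lemma 6.** *For each $\eta>0$ there are $c>0$ and events $E_d^+$, with $\Pi(E_d^+)\le d^{-\alpha-c}$, having the following property. If $G\in B_d(G_0)\setminus E_d^+$ and $M_+\ge\eta$, then $\mu=\mu_{G'}+h$ for some $(G',h)\in\mathcal S_k$ with $G'-G_0=o(1)$ in $\mathbb R^{2k-1}$.*

*Proof.* Choose $N\ge J$ with $2^{N-1}>2k$, and put $\rho=d^{-\beta/(8N^2)}$. Let $E_d^+$ be the part of $A_d$ on which some word $v$ with $1\le|v|\le N$ satisfies one of these conditions:

* $U_v<\rho$;
* $U_v>1-\rho$, and $v$ is not of the form $1^j$.

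If $v$ is not among $1,\dots,1^J$, its condition is independent of $A_d$. If $v$ is among them and $U_v<\rho$, removing the factor $1-U_v$ at most doubles the product defining $A_d$. In either case the intersection with $A_d$ has probability $\preceq\rho d^{-\alpha}$. Hence $\Pi(E_d^+)\preceq\rho d^{-\alpha}$.

Take a draw as in the statement. Since $\rho^J\ge d^{-1/2}$, (C.2) shows that there is a first $s\le\min(J,n)$ with $U_{1^s}>1-\rho$. Call $v$ *ordinary* if $|v|\le\min(n,N)$ and $v$ does not begin with $1^s$.

For ordinary $v$, both $I_{v0}$ and $I_{v1}$ have $H_\mu$-measure $\succeq\rho^N$. By (A3), their lengths are $\succeq\rho^N$, and $|x_v|\preceq\rho^{-N}$. If also $|v|<\min(n,N)$, then $a_v=|I_{v01}|$ and $b_v=|I_{v10}|$ are $\succeq\rho^N$. This includes the case $v1=1^s$. By (1), each ordinary child receives a fraction $\succeq\rho^{2N}$ of its parent's mass. Therefore
$$m_v,\ |I_{v0}|,\ |I_{v1}|\ \succeq\ d^{-\beta/4}\qquad\text{for all ordinary }v. \tag{C.4}$$

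By (A.4) and (C.4), every ordinary cell meets some $Z_i$, and each $Z_i$ meets at most two ordinary cells of a given level. If $n\ge N$, the $2^{N-1}$ words of length $N$ beginning with $0$ would give $2^{N-1}\le2k$. Hence $n<N$. The same estimates show that every ordinary leaf lies in some $Z_i$, and that no $Z_i$ contains two of them.

Let $u=1^{s-1}$. The node $x_{u0}$ is an average of ordinary leaves, so it is bounded. The inequality $H_\mu(x_{1^s},\infty)<\rho H_\mu(x_u,\infty)$, together with (A3) and $|\mu|\le T$, gives $x_{1^s}\succeq\rho^{-1/\alpha}(1+(x_u)_+)$. Thus
$$m_{1^s}\le\frac{x_u-x_{u0}}{x_{1^s}-x_{u0}}=o(1).$$
By (A.4), each $Z_i$ now contains exactly one ordinary leaf, of mass $w_i+o(1)$. Applying the construction at (C.1) to the ordinary nodes gives the required pair $(G',h)$. $\square$

The last lemma bounds the probability of fitting the truth without a remote moment.

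**Lemma 7.** *There are $\eta>0$ and events $E_d^0$, with $\Pi(E_d^0)\le d^{-\beta\Delta+o(1)}$, that contain every draw in $\bigcup_{G_0\in\mathcal U}B_d(G_0)$ with $M_+,M_-<\eta$.*

*Proof.* Choose $\delta>0$ so that, throughout $\mathcal U$, every cut of the $0$-array is at least $3\delta$ from every atom. Take $\eta<\delta\inf_{\mathcal U}\min_iw_i/2$.

We first compare the array of $G$ with that of $G_0$, by induction along $\mathcal T$. Suppose that $|v|\le n$ and that the finite endpoints of $I_v$ are within $\delta$ of their values for $G_0$. By (A.4), the masses of the two cells differ by $o(1)$, and their first moments differ by at most $\eta+o(1)$. So $x_v$ is within $\delta$ of its value for $G_0$. If $v$ is not terminal in $\mathcal T$, then $I_v$ contains two of the sets $Z_i$. It then contains two atoms of $G$, so $|v|<n$ and the induction continues. We conclude that $n\ge\max_i|v_i|$ and that $\mu$ is bounded.

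Fix an early atom $\theta_i$, and write $v=v_i$, $x=x_v$, $a=a_v$, $b=b_v$ and $P=G(\cdot\mid I_v)$. Then $|v|<n$. By reflection, assume that $I_v$ is bounded below. Both children of $I_v$ have $H_\mu$-measure bounded below, so
$$a\ge c(1-U_{v0}),\qquad b\ge cU_{v1}. \tag{C.5}$$
Define
$$V=\int_{\theta\le T}(\theta-\theta_i)^2\,dP,\qquad M=\int_{\theta>T}(\theta-x)\,dP,\qquad g=\int(\theta-x)_+\,dP=\frac{ab}{a+b}.$$
The other atoms of $G_0$ are at least $2\delta$ from $I_v$. Hence (A.3) gives $V\preceq d^{-\beta}$. We distinguish three cases.

*Case 1: $M\le g/8$.* Since $P$ has mean $x$, we have $|x-\theta_i|\le2(\sqrt V+M)$. Put $W^2=\int_{\theta\le T}(\theta-x)^2\,dP$. Using $g\le\sqrt{ab}/2$, we obtain
$$W\le3\sqrt V+2M\le3\sqrt V+\sqrt{ab}/8.$$
Let $p=P(x,\infty)=a/(a+b)$. The Cauchy–Schwarz inequality on each side of $x$ gives
$$W^2\ge\frac{(g-M)^2}{p}+\frac{g^2}{1-p}\ge\Big(\frac78\Big)^2ab.$$
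Thus $ab\le16V$, and (C.5) yields
$$(1-U_{v0})U_{v1}\preceq d^{-\beta}. \tag{C.6}$$

*Case 2: $g\le d^{-1/2}$.* Here $\min(a,b)\le2d^{-1/2}$, so (C.6) holds again.

*Case 3: $M>g/8$ and $g>d^{-1/2}$.* Put $R=g/(16P(T,\infty))$, so that $R\succeq d^{1/2}$. For $z\le x+R$ we have $\int(\theta-z)_+\,dP\ge g/16$. Let $z_j=x_{v1^j}$ and $J_d=\lceil2\log d/\log\log d\rceil$. We claim that $z_{J_d+1}\succeq d^{1/2}$.

This is clear if $z_{J_d}>x+R$. Otherwise $|v|+J_d<n$, because $P$ has an atom beyond $x+R$. Put $g_j=\int(\theta-z_j)_+\,dP$ and $p_j=P(z_j,\infty)$. For $j\le J_d$ we have $z_{j+1}-z_j=g_j/p_j$ and
$$g_{j+1}=\int_{(z_j,z_{j+1}]}(z_{j+1}-\theta)\,dP\le g_j\Big(1-\frac{p_{j+1}}{p_j}\Big).$$
Since $g_{J_d}\ge g_0/16$, it follows that $\sum_{j<J_d}p_{j+1}/p_j\le\log16<3$. The arithmetic–geometric mean inequality gives $p_{J_d}\le(3/J_d)^{J_d}\le1/d$. The next step therefore has length at least $d^{1/2}/16$, which proves the claim. By (A3),
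$$\prod_{j=1}^{J_d+1}(1-U_{v1^j})\preceq d^{-\alpha/2}. \tag{C.7}$$

The event (C.6) has probability $\preceq d^{-\beta}$. Since $E(1-U_v)^{-1/\alpha}=\alpha/(\alpha-1)$ and $J_d=o(\log d)$, Markov's inequality bounds the probability of (C.7) by $d^{-1/2+o(1)}$.

These events involve only uniforms below $v_i$, and they do not depend on $G_0\in\mathcal U$. They are independent for different early atoms. Let $E_d^0$ be the event that, for every early atom, (C.6), (C.7) or the reflection of (C.7) holds. $\square$

We can now prove the theorem. Take $\beta=1/2$. Lemmas 5 and 6 have reflected versions for $M_-$, with events $A_d^-$ and $E_d^-$.

(i) Fix $\eta>0$. Apply Lemma 2 with the measure of Lemma 4(i) and $E_d=A_d\cup A_d^-$. This is possible because $\Delta/2<\alpha$. The posterior concentrates on draws with $M_\pm<\eta$, for which $|\mu-\mu_0|\le\eta+o(1)$ by (A.5). Since $\eta$ is arbitrary, the mean is consistent.

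If $H$ is normal, Lemma 4(i) is unchanged and the ratio in (C.3) is smaller than every power of $d$. The argument then applies for every $\Delta$, as claimed after Corollary 1.

(ii) Since $\mathcal S_k$ is open, we may shrink $\mathcal U$ so that Lemma 4(ii) applies. Take $\eta$ from Lemma 7 and put $E_d=E_d^0\cup E_d^+\cup E_d^-$. Because $\beta\Delta>\alpha$, we have $\Pi(E_d)\le d^{-\alpha-c}$.

By Lemma 2, the posterior concentrates on draws satisfying the conclusion of Lemma 6. For these draws, $h$ is bounded, by the proof of Lemma 1. Every limit point of $(G',h)$ belongs to $\{G_0\}\times S(G_0)$. This proves (2), and $0\notin S(G_0)$ by Lemma 1. $\square$

### C.2 Proof of Corollary 1

The deepest terminal cells of a $0$-array come in sibling pairs, so $\Delta\le k-2$. The first assertion follows from Theorem 1(i).

For the second, note that $n\ge3$ and put $q=2^{n-1}$. The uniform distribution on $\{\pm1,\dots,\pm q\}$ has all atoms at level $n$, with cuts at zero and at half-integers. Merge the sibling pairs $\{-2,-1\}$ and $\{q-1,q\}$ into their midpoints, which then have level $n-1$. Call the result $G_*$, and set
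$$G_0=(1-\omega)G_*+\omega\delta_t,\qquad t=2^{-n-1},$$
with $\omega>0$ small. This measure has $k=2^n-1$ atoms.

In the $0$-array, the root is $\omega t<t$. The atom $t$ goes to the right and stays with the atom $1$ until level $n$. These two atoms have level $n+1$, and all others have level at most $n$. The array is strict and $\Delta(G_0)=k-2$.

For $h=2^{-n}$, the root lies in $(t,1)$. The atom $t$ now joins $-3/2$, and both have level $n$. For $1\le j\le n-2$, the tilted cut at level $j$ moves by $2^{j-n}/(1-\omega)<1/2$, so it crosses no atom. The tilted cell containing only $q-1/2$ is cut once more. Hence all atoms have level $n$, and $h$ balances $G_0$.

Both properties persist near $G_0$, and Theorem 1(ii) applies. $\square$

### C.3 Proof of Theorem 2

We first construct a dense family of mixtures that send the posterior to a prescribed place.

**Lemma 8.** *Let $A\subset\Theta$ be a nonempty open interval and let $B\ge2$. Every nonempty open subset of $\mathcal P_p(\Theta)$ contains a nonempty open subset of some $\mathcal F_k$ on which $\Delta(G)>B$, some tilt balances $G$, and $\mu_G+S(G)\subset A$.*

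*Proof.* The given set contains a measure $P$ supported on a compact interval $K$, with density bounded above and away from zero on $K$, such that the interior of $K$ meets $A$. Choose $x\in A\cap\operatorname{int}K$ with $x\ne\mu_P$. By reflection, assume that $h=x-\mu_P>0$.

Apply rule (i) of Definition 1 to $P$, cutting every cell of positive mass. The first empty cell is $I_{1^s}$ for some $s\ge2$. All cells outside it have positive mass. Let $I^-=I_{01^{s-1}}$ and $I^+=I_{10^{s-1}}$ be the two cells of level $s$ adjacent to the root $x$. We may assume that
$$\mu_P(I^-\cup I^+)\ne x. \tag{C.8}$$
Indeed, the functions $1$, $\theta$ and $(\theta-x)\mathbf 1_{I^-}$ are linearly independent on the part of $K$ in the parent of $I^-$. A small bounded perturbation of the density there can change the integral of the third while preserving those of the first two. It leaves all cells of level $s$ unchanged.

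For $n>s$, let $G_n$ put mass $P(I)$ at $\mu_P(I)$ for each nonempty cell $I$ of level $n$. The masses and barycenters of all cells up to that level are preserved, so $h$ balances $G_n$. By the density bounds, each untilted cut divides $I\cap K$ in proportions bounded away from zero. Thus the mesh on $K$ tends to zero, and $G_n\to P$.

Move the atoms of $G_n$ slightly, so that its $0$-array becomes strict and $h$ still balances it. Then replace each atom by a block of $2^r>B$ equally spaced, equally weighted atoms with the same total mass and barycenter. Call the result $G_n'$. Choose the displacements and block diameters small enough that they tend to zero, that every atom stays in $\operatorname{int}K$, and that no existing cut of either array meets a block.

Once isolated, a block splits evenly for $r$ levels. So $h$ balances $G_n'$, and the $0$-array of $G_n'$ is strict, with a common level for the atoms of each block. These levels cannot all agree, because $k=2^{n+r-s}(2^s-1)$ is not a power of two. Hence $\Delta(G_n')\ge2^r>B$.

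Put $q=2^{n+r-1}$. The gap $[\theta_q,\theta_{q+1}]$ shrinks to $x$, so it lies in $A$ for large $n$. By Lemma 1, it remains to exclude negative elements of $S(G_n')$.

For either sign of a balancing tilt, the nonempty cells of level $s$ contain consecutive groups of $2^{n+r-s}$ atoms. For a negative tilt, the empty cell comes first. Groups number $2^{s-1}$ and $2^{s-1}+1$ then occupy the two children of the untilted cell $I_{10^{s-2}}$. Their joint barycenter must lie in $[\theta_q,\theta_{q+1}]$, and this condition passes to limits.

In $G_n'$, these two groups come from $I^-$ and $I^+$. Their joint barycenter tends to $\mu_P(I^-\cup I^+)$, so by (C.8) the condition fails for large $n$. All the properties used persist in a neighborhood of $G_n'$ in $\mathcal F_k$. $\square$

The rest is the category argument of Freedman (1965). For each $d$, the function
$$G_0\mapsto E_{G_0}\Pi(\mu\in A\mid y_{1:d})$$
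is continuous, because $W_p$ convergence of mixing measures implies total variation convergence of the mixtures. Hence
$$O_{A,j}=\bigcup_{d\ge j}\big\{G_0:E_{G_0}\Pi(\mu\in A\mid y_{1:d})>1-1/j\big\}$$
is open. It is dense by Lemma 8, with $B=2\alpha$, and Theorem 1(ii).

Intersect these sets over all $j$ and all intervals $A\subset\Theta$ with rational endpoints. Since $\mathcal P_p(\Theta)$ is complete, the intersection is a dense $G_\delta$. On it, $\liminf_dE_{G_0}\Pi(\mu\notin A\mid y_{1:d})=0$ for each such $A$. Fatou's lemma gives (3). $\square$

### C.4 Proof of Proposition 2

Let $M$ be the concentration parameter. For each $\varepsilon>0$, the Dirichlet process gives positive probability to measures $G\ge(1-\varepsilon)G'$ with $W_2(G',G_0)<\varepsilon$. The bound in Appendix B.1 gives KL support. Schwartz's theorem then gives weak consistency for $G$. It also shows that the ratio of the marginal to the true likelihood eventually exceeds $e^{-\varepsilon d}$, for every $\varepsilon>0$.

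Introduce latent locations $\vartheta_i\sim G$. The event $\sum_i(y_i-\vartheta_i)^2>2\phi_0d$ has exponentially small probability under the Bayesian joint law. Its posterior probability therefore tends to zero almost surely. Outside it, $\sum_i\vartheta_i^2\le Cd$ eventually. By conjugacy,
$$E\Big[\int_{|\theta|>t}|\theta|\,dG\ \Big|\ \vartheta_{1:d},y_{1:d}\Big]\le\frac{M\int|\theta|\,dH+Cd/t}{M+d}.$$
Let $d\to\infty$ and then $t\to\infty$. Together with weak consistency, this proves the claim. $\square$

### C.5 Proof of Theorem 3

Put $\gamma=1/100$ and $\beta=\gamma/64$. We reduce the problem to the earlier lemmas by controlling the variance.

**Lemma 9.** *Under the hypotheses of Theorem 3, let $k>400\alpha$ and let $\mathcal U$ be small enough. There are events $E_d^*$, with $\Pi(E_d^*)\le d^{-\alpha-c}$, such that $|\phi-\phi_0|\le Cd^{-\beta}$ on $K_d(G_0,\phi_0)\setminus E_d^*$.*

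*Proof.* Write $\tau^2=|\phi-\phi_0|$. If $\phi\ge\phi_0$, apply (A.2) to $Q=\mathcal A_{\tau^2}\prod_i(\theta-\theta_i)^2$. The second integral vanishes, and
$$Q(\theta)\ge cE\min_i(\theta+\tau Z-\theta_i)^2\ge c\tau^2.$$
Hence $\tau^2\preceq d^{-1/2}$.

From now on let $\phi<\phi_0$. By (A.2), the moments of $G$ on $[-T,T]$ approximate those of $G_\tau=G_0*\mathcal N(0,\tau^2)$. Choose $t_i$ and $\delta$ so that $|\theta_i-t_i|\le\delta$ on $\mathcal U$ and the intervals $W_i'=[t_i-3\delta,t_i+3\delta]$ are disjoint. Put $W_i=[t_i-2\delta,t_i+2\delta]$.

*Step 1: few atoms near some component.* Suppose that, for some $i$, points $\xi_1,\dots,\xi_{64}\in W_i$ carry all but $d^{-\gamma}$ of the $G$-mass of $W_i$.

Then $\tau=o(1)$. Otherwise, by the method of moments, a subsequence of such measures $G$ would converge weakly to a distribution with a positive density. This is impossible, since any weak limit has at most 64 support points in the interior of $W_i$.

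Consider the polynomials
$$Q_1=\prod_{l=1}^{64}(\theta-\xi_l)^2\prod_{j\ne i}(\theta-\theta_j)^{130},\qquad Q_2=\prod_j(\theta-\theta_j)^{130}.$$
Outside $W_i$ we have $Q_1\le CQ_2$, and $\int_{W_i}Q_1\,dG\le Cd^{-\gamma}$. Also $\int Q_2\,dG_\tau\le C\tau^{130}$.

Monic polynomials of degree 64 have $L^2[-1,1]$ norms bounded away from zero. Integrating over $|\theta-\theta_i|\le\tau$ therefore gives $\int Q_1\,dG_\tau\ge c\tau^{128}$. By (A.2),
$$c\tau^{128}\le C\tau^{130}+Cd^{-\gamma}.$$
Since $\tau=o(1)$, we obtain $\tau^2\le Cd^{-\beta}$.

It remains to show that the draws not covered by Step 1 lie in a small event $E_d^*$ that does not depend on the truth.

*Step 2: choice of cells.* The depth has all exponential moments, so there is $n_d=o(\log d)$ with $\Pi(n>n_d)\le d^{-\alpha-1}$. Include $\{n>n_d\}$ in $E_d^*$, and condition on a value $n\le n_d$. We have $n\ge5$, since otherwise Step 1 applies.

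Among the cells of level $n-5$ that meet $W_i$, at most two are not contained in $W_i'$. Those two carry at most 64 atoms. Since Step 1 does not apply, another of these cells has mass at least $2^{-n}d^{-\gamma}$. Let $\sigma_i$ be the shortest prefix of its word whose cell lies in $W_i'$. Then $m_{\sigma_i}\ge d^{-\gamma-o(1)}$, and the parent cell of $\sigma_i$ contains a subinterval of $W_i'$ of length $\delta$.

There are at most $2^{nk}=d^{o(1)}$ possible tuples $(\sigma_1,\dots,\sigma_k)$, so we may fix one. Below each $\sigma_i$, select the eight words
$$u=\sigma_iw0\cdots0,\qquad |w|=3,\quad |u|=n-1.$$
Let $\mathcal N_i$ consist of the parent of $\sigma_i$, the words on the paths from $\sigma_i$ to these eight words, and the children of the words on those paths. Exclude the eight leaves $u1$. Each $\mathcal N_i$ has $O(n)$ elements. These sets are disjoint, because the cells $I_{\sigma_i}$ have disjoint closures.

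Put $Y_v=U_v(1-U_v)$, and call $i$ *good* if $\prod_{v\in\mathcal N_i}Y_v\ge d^{-\gamma}$. Since $EY_v^{-1/2}<\infty$, an index fails to be good with probability at most $d^{-\gamma/2+o(1)}$. By independence, fewer than $k/2$ indices are good with probability at most $d^{-k/400+o(1)}$. Include this event in $E_d^*$.

By (A3), the density of $H_\mu$ varies by a bounded factor on $W_i'$, uniformly in $\mu$. For $I_v\subset W_i'$, (1) thus gives
$$m_{v0}\ge cY_vY_{v1}m_v,\qquad m_{v1}\ge cY_vY_{v0}m_v.$$
For a good index and each of its selected words $u$, it follows that
$$m_u\ge d^{-2\gamma-o(1)},\qquad a_u\ge cd^{-\gamma},\qquad |I_{u1}|\ge cd^{-\gamma}. \tag{C.9}$$
The eight cells $I_u$ are separated by the cells $I_{\sigma_iw1}$, whose lengths are also at least $cd^{-\gamma}$.

*Step 3: an accurate fit is unlikely.* Take a $d^{-1/2}$-net of $\mathcal U\times\mathcal V$ with $O(d^k)$ points. By Lemma 3, a draw in any $K_d(G_0,\phi_0)$ satisfies (A.2) for some net point and all monomials of degree at most $8k+1$, after enlarging $C$.

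Fix a net point. Condition on all variables, including $\phi$, except the uniforms $U_{u1}$ belonging to good indices. At least $4k$ uniforms remain. The properties established in Step 2 do not depend on them.

Suppose that two values $U,U'$ of this vector both satisfy the moment constraints, and let $G,G'$ be the corresponding measures. In divided difference notation, the cell $I_u$ contributes
$$m_u\big\{\psi(x_{u0})+a_u\,\psi[x_{u0},x_{u1}]\big\}$$
to $\int\psi\,dG$. Therefore, for any polynomial $\psi$, there are $\zeta_u\in I_u$ such that
$$\int\psi\,d(G'-G)=\frac12\sum_um_ua_u(x_{u1}'-x_{u1})\,\psi''(\zeta_u). \tag{C.10}$$

Choose $\psi''$ to have leading coefficient $\pm1$ and simple zeros at midpoints of suitable gaps between consecutive selected cells, so that every term in (C.10) is nonnegative. Then $\psi$ can be taken with bounded coefficients and degree at most $8k+1$. On each $I_u$, all but at most seven factors of $\psi''$ are bounded away from zero. Hence $|\psi''|\ge cd^{-7\gamma}$ there.

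The left side of (C.10) is $\preceq d^{-1/2}$, and $|x_{u1}'-x_{u1}|\ge c|I_{u1}|\,|U_{u1}'-U_{u1}|$. By (C.9),
$$|U_{u1}'-U_{u1}|\le d^{-1/2+11\gamma+o(1)}\qquad\text{for every selected }u\text{ with a good index.}$$
The conditional probability of satisfying the constraints is therefore at most $d^{-2k+44k\gamma+o(1)}$. Summing over the net gives at most $d^{-k/2}$. Include these events in $E_d^*$.

Altogether, $\Pi(E_d^*)\le d^{-\alpha-1}+d^{-k/400+o(1)}$, which proves the lemma. $\square$

To prove the theorem, take $C_0=1/\beta=6400$. If $\Delta>C_0\alpha$, then $k>400\alpha$. Lemmas 3 and 9 give
$$K_d(G_0,\phi_0)\setminus E_d^*\subset B_d(G_0)$$
for this value of $\beta$. Lemmas 2, 4(ii), 5, 6 and 7 do not require a known variance, and $\beta\Delta>\alpha$. The proof of Theorem 1(ii), with $E_d^*$ added to $E_d$, gives (i).

For (ii), use Lemma 8 with $B=C_0\alpha$. The category argument of Appendix C.3 then applies in the Baire space $\mathcal P_p(\Theta)\times(0,\infty)$. $\square$
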